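# WHEN SUCCESSIVE REGULARIZED SOLUTIONS AGREE: A SHARP TEST FOR EXACT REGULARIZATION UNDER RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact regularization parameter for a linear program is often sought by reducing the parameter until the regularized solution stops changing. This rule can stop at a wrong point. We determine how often it does so when every entry of the cost vector is randomly perturbed. Let the parameter start at $\delta_1$ and shrink by a factor $\rho$ at each step. For every convex program and every convex Lipschitz regularizer, the probability that two successive solutions ever agree at a nonoptimal point is at most $(1+3\kappa\delta_1)\rho/(1-\rho^2)$. Here $\kappa$ depends only on the noise distribution and the Lipschitz constant, so no condition number enters. The constant $\rho/(1-\rho^2)$, when less than one, is best possible already for $\ell_1$-regularized linear programs in the plane. For linear programs, as $\kappa\delta_1\to0$, longer runs of agreement approach the least worst-case error of any method that picks its answer from regularized solves made above a prescribed fraction of the exactness threshold. A bound of order $\rho$ also holds for inexact solves.

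**Key words.** linear programming, convex programming, exact regularization, stopping rules, smoothed analysis

## 1. Introduction.

Consider the convex program

$$\text{(P)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx+f(x)$$

and its regularization

$$(\mathrm P_\delta)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad F_\delta(x):=c^Tx+f(x)+\delta\phi(x),$$

where $f$ and $\phi$ are convex and $f$ may take the value $+\infty$. A linear program (LP) is the case in which $f$ is the indicator function of a polyhedron. Regularization of a solvable LP is *exact*: below some threshold $\bar\delta>0$, all solutions of $(\mathrm P_\delta)$ solve (P). This goes back to Mangasarian and Meyer [MM79]. Friedlander [Fri05] proves it for every convex $\phi$ with compact level sets, and Friedlander and Tseng [FT07] characterize exactness for convex programs.

To use these results one must know that $\delta$ is small enough. The formula for the threshold in [Fri05] requires solving (P) and then a second problem, and the multipliers of $(\mathrm P_\delta)$ do not certify optimality in (P). That paper therefore closes with a heuristic, due to Lucidi [Luc87] and Mangasarian [Man04], which we state with a run length $r\ge1$.

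> **Agreement rule.** Compute solutions $x^1,x^2,\dots$ of $(\mathrm P_\delta)$ for $\delta_1>\delta_2>\cdots$. Stop at the first $k$ with $\phi(x^k)=\phi(x^{k+r})$, and return $x^k$.

If the test holds, then $x^k$ solves both $(\mathrm P_{\delta_k})$ and $(\mathrm P_{\delta_{k+r}})$. When solutions are unique, the test says that $x^k=\dots=x^{k+r}$. The classical rule has $r=1$.

The rule has no worst-case guarantee. If we minimize $-\eta x$ over $[0,1]$ with $\phi(x)=|x|$, then every $\delta>\eta>0$ gives the same wrong answer. Agreement is nevertheless said in [Fri05] to make exactness "likely." We show exactly how likely, in the smoothed model [ST04] in which the constraints are arbitrary and the cost is randomly perturbed.

Suppose, for example, that $c=\bar c+\sigma g$, where $\bar c$ is arbitrary and $g$ is standard Gaussian. Let $\phi$ be $L$-Lipschitz in the 2-norm on the feasible set, and put $\kappa=L\sqrt n/\sigma$. For any fixed schedule with $\delta_{k+1}\le\rho\delta_k$, Theorem 3.1 gives

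$$\Pr[\text{the rule returns a point that does not solve (P)}]\ \le\ \frac{\rho^r}{1-\rho^{r+1}}\,(1+3\kappa\delta_1).\tag{1.1}$$

The bound does not grow with the number of steps, the number of constraints, or the conditioning of the problem. Theorem 3.3 gives a bound of order $\rho$ for approximate solutions and approximate agreement.

In §4 we show that the constant in (1.1) is sharp. As $\kappa\delta_1\to0$, the worst-case error probability of the classical rule is $10/99$ when the parameter is divided by ten and $2/3$ when it is halved. It equals one when $\rho\ge(\sqrt5-1)/2$. We also show that no other use of the regularized solutions does better. Among methods for LPs that select their answer from regularized solves, and never go below $\theta\min\{\delta_1,\bar\delta\}$, the infimum of the worst-case error probability tends to $\theta/(1-\theta)$ for $\theta<1/2$.

The closest earlier work estimates the threshold before any problem is solved. González-Sanz and Nutz [GN25] express the threshold for quadratic regularization as an extremum over all vertices. Friedlander, Kubal, Plan, and Scott [FKPS25] bound its distribution for centered Gaussian costs. Their bounds either depend on the normal fan or require a subgradient of $\phi$ in each vertex normal cone. Friedlander [Fri26] obtains smoothed bounds for 0/1 polytopes. For general polytopes, the dimension, diameter, Lipschitz constant, and noise level give no lower bound on $\bar\delta$, even in probability (see §4). The bound (1.1) still applies to them.

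Other a posteriori results include the deterministic exactness conditions of Mangasarian and Wild [MW07] for a quadratic penalty, and the smoothed analysis of interior-point termination by Spielman and Teng [ST03], in which the constraint matrix is also perturbed. Bauer and Reiß [BR08] give an average-case analysis of a rule that compares successive regularized solutions of noisy linear inverse problems. We know of no earlier bound on the error probability of the agreement rule.

The idea of the proof is easiest to see when $\phi$ is linear. Changing $\delta$ then translates the random cost along a line, on which $\delta=0$ is a nearly typical point. An interval of constancy can mislead only those starting points that lie just before it. This is the length-biasing argument familiar from recurrence theory [Kac47]. For nonlinear $\phi$ we move each cost along the gradient of $\phi$ at its own solution. At vertices, this is the shift of normal cones used in [FKPS25, Fri26]. In general it follows the characteristics of the Hamilton–Jacobi equation for the optimal value (cf. [Dar15]). Two monotonicity properties of this motion, given in Lemma 2.4, replace translation invariance.

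## 2. Preliminaries.

We make two standing assumptions.

ASSUMPTION 2.1 (Convexity). *The function $f$ is closed, proper, and convex. The function $\phi$ is convex on $\operatorname{dom}f$ and is $L$-Lipschitz there with respect to a norm $\|\cdot\|$.*

ASSUMPTION 2.2 (Random cost). *The functions $f$ and $\phi$ and the positive numbers $\delta_k$ are deterministic, and $\delta_{k+1}\le\rho\delta_k$ for some $\rho\in(0,1)$. The cost $c$ has a continuously differentiable density $\pi$ on $\mathbb R^n$, and*

$$\kappa:=L\int\|\nabla\pi(c)\|\,dc<\infty .$$

For $c=\bar c+\sigma g$ we have $\kappa=L\,\mathbb E\|g\|/\sigma$. This is at most $L\sqrt n/\sigma$ in the 2-norm, and it equals $\sqrt{2/\pi}\,n/\sigma$ for $\phi=\|\cdot\|_1$.

We write $d:=\delta_1$. Let $v(t)$ be the optimal value of $(\mathrm P_t)$, and let $p^*:=v(0)$. Replacing $\phi(x)$ by $\inf_{y\in\operatorname{dom}f}\{\phi(y)+L\|x-y\|\}$ changes nothing on $\operatorname{dom}f$, so we may take $\phi$ convex and $L$-Lipschitz on $\mathbb R^n$. The events below are projections of Borel sets and are therefore Lebesgue measurable.

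### 2.1. Smooth approximation.

Call the pair $(f,\phi)$ *smooth* if both functions are twice continuously differentiable on $\mathbb R^n$ and $f$ is strongly convex.

LEMMA 2.3. *Suppose that $\operatorname{dom}f$ is bounded. For each $t\ge0$, problem $(\mathrm P_t)$ has a unique solution for almost every $c$. Moreover, there are smooth pairs $(f_j,\phi_j)$, with the same $L$, such that $\phi_j\to\phi$ uniformly and $\limsup_j f_j\le f$ pointwise. For every $c$ and $t\ge0$, their optimal values converge to $v(t)$, and their solutions converge to the solution of $(\mathrm P_t)$ if it is unique.*

*Proof.* The optimal value is a finite concave function of $c$ whose superdifferential is the solution set. It is differentiable almost everywhere [Roc70, Theorem 25.5], which gives uniqueness.

Let $e_j(y):=\min_z\{f(z)+j\|y-z\|_2\}$. This function is convex, $j$-Lipschitz, and at most $f$. Obtain $f_j$ by mollifying $e_j$ at radius $j^{-2}$ and adding $\|y\|_2^2/j$. Obtain $\phi_j$ by mollifying $\phi$ at radius $1/j$. The first two properties follow, and so the optimal values satisfy $\limsup_j v_j(t)\le v(t)$.

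Let $y_j$ solve the $j$th problem, and let $z_j$ attain $e_j(y_j)$. If $C$ is a Euclidean Lipschitz constant of $x\mapsto c^Tx+t\phi(x)$, then

$$v_j(t)\ge F_t(z_j)+(j-C)\|y_j-z_j\|_2-o(1).$$

Hence $v_j(t)\to v(t)$, $y_j-z_j\to0$, and $(z_j)$ is a bounded minimizing sequence for $F_t$. Its limit points solve $(\mathrm P_t)$ because $F_t$ is closed. □

### 2.2. Solution paths.

In this subsection the pair is smooth. For a given $c$, let $x_t$ solve $(\mathrm P_t)$. We call $t\mapsto x_t$ the *path* of $c$ and refer to $t$ as time. Put

$$u(t):=\phi(x_t),\qquad H(x,t):=\nabla^2f(x)+t\nabla^2\phi(x).$$

Differentiating the optimality condition gives

$$v'(t)=u(t),\qquad -u'(t)=\nabla\phi(x_t)^TH(x_t,t)^{-1}\nabla\phi(x_t)\ge0 .$$

Let $\mu_c$ be the measure $-u'(t)\,dt$, so that $\mu_c([s,t])=u(s)-u(t)$.

A point $x$ solves $(\mathrm P_t)$ for exactly one cost, namely

$$c(x,t):=-\nabla f(x)-t\nabla\phi(x).$$

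The path of this cost is the *path through $(x,t)$*. The map $x\mapsto c(x,t)$ is a diffeomorphism of $\mathbb R^n$ with Jacobian matrix $-H(x,t)$. Thus, for nonnegative Borel functions $q$ and $w$,

$$\int q(c)\int w(x_t,t)\,d\mu_c(t)\,dc=\iint w(x,t)\,J(x,t)\,q(c(x,t))\,dt\,dx,\tag{2.1}$$

where

$$J(x,t):=\det H(x,t)\cdot\nabla\phi(x)^TH(x,t)^{-1}\nabla\phi(x).$$

Write $D_\phi(y,x):=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)\ge0$, and define $D_f$ likewise. For the cost $c(x,t)$ and any $l\ge0$,

$$F_{t+l}(y)-F_{t+l}(x)=D_f(y,x)+tD_\phi(y,x)+l\big(\phi(y)-\phi(x)\big).\tag{2.2}$$

For the same cost, the suboptimality of $x$ at time $t+l$ is

$$G(x,t,l):=F_{t+l}(x)-v(t+l)=\int_0^l\big(u(t)-u(t+s)\big)\,ds.\tag{2.3}$$

In particular, $G$ is nondecreasing in $l$.

LEMMA 2.4. *For fixed $x$ and $l$, the function $J(x,t)$ is nondecreasing in $t$, and $G(x,t,l)$ is nonincreasing in $t$.*

*Proof.* If $\nabla\phi(x)=0$, then $J=0$. Otherwise choose an orthonormal basis whose first vector is parallel to $\nabla\phi(x)$. By Cramer's rule, $J(x,t)$ is $\|\nabla\phi(x)\|_2^2$ times the determinant of $H(x,t)$ with its first row and column deleted. This submatrix is positive definite and nondecreasing in $t$ in the semidefinite order, so its determinant is nondecreasing.

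For the second claim, $-G(x,t,l)$ is the minimum over $y$ of the right-hand side of (2.2), which is nondecreasing in $t$. □

The next lemma bounds what happens on average at early times by what a single path can do at later times.

LEMMA 2.5. *Let $w(x,t)\ge0$ be a Borel function that vanishes for $t>d$. Let $K(x,t,l)\ge0$ be a Borel function that vanishes for $l\notin[0,d]$ and does not depend on $t$ for $t\ge d$. Suppose that*

$$\int_0^tw(x,s)\,ds\le\int K(x,t,l)\,dl\qquad\text{for all }x\text{ and all }t\in[0,2d],\tag{2.4}$$

$$\int_0^{2d}K(x_t,t,\tau-t)\,d\mu_c(t)\le B\qquad\text{for all }c\text{ and all }\tau\ge0.\tag{2.5}$$

*Then $\mathbb E\int w(x_t,t)\,d\mu_c(t)\le B(1+3\kappa d)$.*

*Proof.* Let $q:=L\|\nabla\pi\|$, and put

$$R(x,t):=J(x,t)\,\pi(c(x,t)),\qquad S(x,t):=J(x,t)\,q(c(x,t)).$$

The derivative of $\pi(c(x,t))$ in $t$ has absolute value at most $q(c(x,t))$. Because $J$ is nondecreasing,

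$$R(x,s)\le R(x,t)+\int_s^{2d}S(x,t')\,dt'\qquad(0\le s\le t\le2d).$$

Let $W(x,t):=\int_0^tw(x,s)\,ds$. Multiply the last inequality by $w(x,s)$, integrate in $s$, and use (2.4):

$$\begin{aligned}
\int_0^d w(x,s)R(x,s)\,ds
&\le W(x,d)\min_{d\le t\le2d}R(x,t)+\int_0^{2d}W(x,t)S(x,t)\,dt\\
&\le\int_d^{2d}K(x,t,2d-t)R(x,t)\,dt+\int_0^{3d}\!\!\int_0^{2d}K(x,t,\tau-t)S(x,t)\,dt\,d\tau .
\end{aligned}$$

Now integrate in $x$ and apply (2.1) to each term. The left-hand side becomes the expectation in the statement. By (2.5), the two terms on the right become at most $B\int\pi=B$ and $3dB\int q=3d\kappa B$. □

## 3. Main results.

Define

$$\Lambda:=\frac{\rho^r}{1-\rho^{r+1}}.$$

THEOREM 3.1. *Let Assumptions 2.1 and 2.2 hold, and let $r\ge1$ be an integer. With probability at least $1-\Lambda(1+3\kappa\delta_1)$, the following holds for all $k$ simultaneously: every common solution of $(\mathrm P_{\delta_k})$ and $(\mathrm P_{\delta_{k+r}})$ solves* (P).

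*Proof.* We may assume that $\Lambda<1$. A failure is witnessed by a common solution $x$ and a point $y$ with $F_0(y)<F_0(x)$. It persists when $f$ is restricted to any ball that contains both points. By Fatou's lemma, we may therefore assume that $\operatorname{dom}f$ is bounded. It also suffices to bound, for each $N$, the probability of the event $E_N$ that a failure occurs with $k\le N$.

Fix $h>0$ and $\beta,\gamma\in(0,1)$ with $(1+\gamma)\rho\le1$. Steps 1–3 concern an arbitrary smooth pair. Step 4 returns to the given pair.

*Step 1: marked points.* For $k\le N$, call $(x,s)$ *$k$-marked* if $0<s\le\delta_{k+r}$ and the path through $(x,s)$ satisfies

$$u(s)-u(\delta_k)\le(1+\gamma)h,\qquad u\big((1+\gamma)s\big)-u(\delta_k)\le\gamma h.\tag{3.1}$$

Call it *marked* if it is $k$-marked for some $k\le N$. The marked pairs form a Borel set.

Suppose that $(x,s)$ is $k$-marked, that $s\le t\le2d$, and that $0\le l\le(1-\beta)(\delta_k-s)$. Let $y$ be the point at time $t+l$ on the path through $(x,t)$. We claim that

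$$\phi(x)-\phi(y)\le(1+C\gamma)h,\qquad C:=1+\frac{5d}{\beta(1-\rho)\delta_N}.\tag{3.2}$$

To prove this, let $F$ and $v$ refer to the cost $c(x,s)$. Put $b:=\delta_k$, and let $z$ be the solution for this cost at time $(1+\gamma)s\le b$. By (3.1),

$$\phi(x)-\phi(z)\le(1+\gamma)h\le2h.\tag{3.3}$$

Since $F_{s+\gamma s}(z)\le F_{s+\gamma s}(x)$, identity (2.2) gives $sD_\phi(z,x)\le\gamma s(\phi(x)-\phi(z))$. Hence $D_\phi(z,x)\le2\gamma h$. Also by (2.2), the point $y$ minimizes $F_{s+l}+(t-s)D_\phi(\cdot,x)$. Therefore

$$F_{s+l}(y)\le F_{s+l}(z)+4d\gamma h .$$

On the other hand, (2.3) and (3.1) give

$$F_b(z)\le v(b)+d\gamma h\le F_b(y)+d\gamma h .$$

Adding these two inequalities yields $(b-s-l)(\phi(z)-\phi(y))\le5d\gamma h$. We have $b-s-l\ge\beta(b-s)\ge\beta(1-\rho)\delta_N$. Together with (3.3), this proves (3.2).

*Step 2: the marked times are few.* Let $m(x,t)$ be the Lebesgue measure of the set of $s\le t$ for which $(x,s)$ is marked. Let $\ell(x,t)$ be the supremum of $\delta_k-s$ over all $k$ and all $s\le t$ for which $(x,s)$ is $k$-marked, with $\ell=0$ if there are none. Then $\ell\le d$. We claim that

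$$m(x,t)\le\Lambda\,\ell(x,t).\tag{3.4}$$

Assume that some $s\le t$ is marked. Let $k$ be the smallest index that occurs, and put $a:=\delta_{k+r}$. The $k$-marked times up to $t$ lie in $[\delta_k-\ell,a]$. Those with a larger index lie in $[0,\rho a]$. Hence

$$m\le a\qquad\text{and}\qquad m\le(a-\delta_k+\ell)+\rho a .$$

Since $\delta_k\ge\rho^{-r}a$ and $\rho^{-r}-\rho=1/\Lambda>1$, we obtain

$$\ell\ge m+(1/\Lambda-1)a\ge m/\Lambda .$$

*Step 3: averaging.* Let $w$ be $1/h$ times the indicator of the marked pairs, and let

$$K(x,t,l):=\frac{\Lambda}{(1-\beta)h}\ \mathbf 1\Big\{0\le l<(1-\beta)\frac{m(x,t)}{\Lambda}\Big\}.$$

Both sides of (2.4) equal $m(x,t)/h$. The kernel vanishes for $l>d$ by (3.4), and it is constant in $t$ for $t\ge d$.

Fix $c$ and $\tau$, and suppose that $t\le2d$ and $K(x_t,t,\tau-t)>0$. By (3.4), there is a $k$-marked pair $(x_t,s)$ with $s\le t$ and $0\le\tau-t<(1-\beta)(\delta_k-s)$. The path through $(x_t,t)$ is the path of $c$. So (3.2) gives

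$$0\le u(t)-u(\tau)\le(1+C\gamma)h .$$

The set of such $t$ has $\mu_c$-measure at most $(1+C\gamma)h$. Lemma 2.5 now yields

$$\mathbb E\Big[\tfrac1h\,\mu_c\{t\mid(x_t,t)\text{ is marked}\}\Big]\le\frac{1+C\gamma}{1-\beta}\,\Lambda(1+3\kappa d).\tag{3.5}$$

The right-hand side depends neither on $h$ nor on the smooth pair.

*Step 4: passage to the limit.* Let $T$ consist of the nonnegative rationals and the numbers $\delta_k$. For almost every $c$, problem $(\mathrm P_t)$ has a unique solution for every $t\in T$. Write $u(t)$ for the value of $\phi$ at that solution.

Take such a $c$ in $E_N$. Then some $x$ solves $(\mathrm P_a)$ and $(\mathrm P_b)$ but not (P), where $a=\delta_{k+r}$, $b=\delta_k$, and $k\le N$. The times at which $x$ is optimal form a closed interval, because each condition $F_t(x)\le F_t(y)$ is affine in $t$. Its left endpoint $t_0$ lies in $(0,a]$. Choose $t_-,t_+\in T$ with

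$$0<t_-<t_0\le t_+\le a,\qquad t_+\le(1+\gamma)t_- .$$

Then $u(t_+)=u(b)=\phi(x)$. The solution at time $t_-$ is strictly better than $x$ at time $t_-$ and no better at time $b$, so $u(t_-)>\phi(x)$.

Let $h<u(t_-)-\phi(x)$, and let $u_j$ refer to the $j$th smooth pair of Lemma 2.3. For all large $j$,

$$u_j(t_-)-u_j(t_+)>h,\qquad u_j(t_+)-u_j(b)\le\gamma h .$$

Every $t\in[t_-,t_+]$ with $u_j(t)\le u_j(t_+)+h$ then satisfies (3.1), and $u_j$ decreases by exactly $h$ over these times. Let $Z_{h,j}$ be the random variable in (3.5) for the $j$th pair. We have shown that

$$\mathbf 1_{E_N}\le\liminf_{i\to\infty}\ \liminf_{j\to\infty}Z_{1/i,\,j}\qquad\text{almost surely}.$$

By Fatou's lemma, $\Pr(E_N)$ is at most the right-hand side of (3.5). Let $\gamma\to0$, then $\beta\to0$, and then $N\to\infty$. □

The rule also locates the threshold

$$\bar\delta:=\sup\{\delta\ge0\mid\text{some solution of (P) solves }(\mathrm P_\delta)\}.$$

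COROLLARY 3.2. *In addition to Assumptions 2.1 and 2.2, let $f$ be the indicator of a polytope, let $\phi:\mathbb R^n\to\mathbb R$ be convex with compact level sets, and let $\delta_k=\rho^{k-1}\delta_1$. For every cost, the agreement rule stops without using any parameter below $\rho^{r+1}\min\{\delta_1,\bar\delta\}$. With probability at least $1-\Lambda(1+3\kappa\delta_1)$, the returned point $x^k$ solves* (P) *and $\delta_k\le\bar\delta\le\delta_{k-1}$, where $\delta_0:=\infty$.*

*Proof.* We have $\bar\delta>0$ by [Fri05, Theorem 3.1]. The function $v$ is affine on $[0,\bar\delta)$. For $0<\delta<\bar\delta$, any solution $x$ of $(\mathrm P_\delta)$ gives a line $t\mapsto F_t(x)$ that supports $v$ at $\delta$, so $\phi(x)$ is the slope of $v$. The test therefore succeeds at every $k$ with $\delta_k<\bar\delta$. This proves the first claim and the inequality $\bar\delta\le\delta_{k-1}$. The rest is Theorem 3.1. □

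In computation, neither the solves nor the agreement are exact. Call $x$ an *$\epsilon$-solution* of $(\mathrm P_\delta)$ if

$$F_\delta(x)\le v(\delta)+\delta\epsilon .$$

Thus $\epsilon$ is measured in the units of $\phi$.

THEOREM 3.3. *Let Assumptions 2.1 and 2.2 hold, and fix tolerances $0\le\epsilon_1\le\epsilon_2\le\cdots$. With probability at least $1-16\rho(1+3\kappa\delta_1)$, the following holds for all $k$ simultaneously. If $x$ is an $\epsilon_k$-solution of both $(\mathrm P_{\delta_k})$ and $(\mathrm P_{\delta_{k+1}})$, then*

$$F_0(x)\le p^*+6\delta_{k+1}\epsilon_k,\tag{3.6}$$

*and every solution $x^*$ of* (P) *satisfies*

$$\phi(x^*)\le\phi(x)+5\epsilon_k.\tag{3.7}$$

*Proof.* As before, a failure persists on restriction to large balls, so we may assume that $\operatorname{dom}f$ is bounded. Then $x^*$ exists. Inequality (3.6) follows from (3.7), because $F_{\delta_{k+1}}(x)\le F_{\delta_{k+1}}(x^*)+\delta_{k+1}\epsilon_k$.

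Suppose that $x^*$ is unique and that $x$ violates (3.7). By Lemma 2.3, for every small $\gamma>0$ and all large $j$, the same $x$ gives a violation for the $j$th smooth pair with tolerances $\epsilon_k+\gamma$. By Fatou's lemma, it suffices to bound the probability that (3.7) fails for a smooth pair with $\epsilon_1>0$. We may also assume that $\rho\le1/16$.

Define

$$\chi_k(x,t):=\mathbf 1\big\{G(x,\min\{t,d\},0.9\,\delta_k)\le6\delta_k\epsilon_k\big\},\qquad
w(x,t):=\sum_k\frac{\chi_k(x,t)\,\mathbf 1\{t\le1.5\,\delta_{k+1}\}}{3\epsilon_k}.$$

By Lemma 2.4, $\chi_k$ is nondecreasing in $t$, and $\chi_k(x,t)=1$ implies that $G(x,t,0.9\,\delta_k)\le6\delta_k\epsilon_k$.

We first show that a violation forces $\int w(x_t,t)\,d\mu_c(t)\ge1$. Let $x$ violate (3.7) at index $k$, and put $a:=\delta_{k+1}$, $b:=\delta_k$, and $\epsilon:=\epsilon_k$. The function $e(t):=F_t(x)-v(t)$ is nonnegative and satisfies

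$$e'(t)=\phi(x)-u(t),\qquad e(a)\le a\epsilon,\qquad e(b)\le b\epsilon .$$

If $t>a$ and $u(t)\ge\phi(x)+2\epsilon$, then $0\le e(t)\le a\epsilon-2\epsilon(t-a)$, and so $t\le1.5a$. Since $u(0)>\phi(x)+5\epsilon$, the times at which

$$\phi(x)+2\epsilon\le u(t)\le\phi(x)+5\epsilon$$

lie in $[0,1.5a]$ and have $\mu_c$-measure $3\epsilon$. At each such time $b-t\ge0.9b$, and

$$G(x_t,t,b-t)=v(t)+(b-t)u(t)-v(b)\le e(b)+5(b-t)\epsilon\le6b\epsilon .$$

Hence $\chi_k(x_t,t)=1$ at these times, and $\int w\,d\mu_c\ge1$.

Next we apply Lemma 2.5. Let $I_k:=(0.45\,\delta_{k+1},\,0.45\,\delta_k]$, and let

$$K(x,t,l):=\frac{\rho}{0.9(1-\rho)}\sum_k\frac{\chi_k(x,t)\,\mathbf 1\{l\in I_k\}}{\epsilon_k}.$$

Because $\chi_k$ is nondecreasing in $t$ and $\delta_k-\delta_{k+1}\ge\delta_{k+1}(1-\rho)/\rho$,

$$\int_0^tw(x,s)\,ds\le\sum_k\frac{\chi_k(x,t)\,\delta_{k+1}}{2\epsilon_k}\le\int K(x,t,l)\,dl .$$

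This is (2.4).

To check (2.5), fix $c$ and $\tau$, and let

$$A_k:=\{t\in[0,2d]\mid\chi_k(x_t,t)=1,\ \tau-t\in I_k\}.$$

These sets are disjoint. For $t\in A_k$, formula (2.3) gives

$$0.45\,\delta_k\big(u(t)-u(\tau)\big)\le G(x_t,t,0.9\,\delta_k)\le6\delta_k\epsilon_k,$$

so that $u(t)-u(\tau)\le40\epsilon_k/3$. Let $i$ be the smallest index with $A_i\neq\emptyset$, if there is one. All the sets $A_k$ lie in $[\inf A_i,\tau]$, which has $\mu_c$-measure at most $40\epsilon_i/3$. Since the tolerances are nondecreasing,

$$\sum_k\frac{\mu_c(A_k)}{\epsilon_k}\le\frac{40}{3}.$$

Thus (2.5) holds with $B=40\rho/(2.7(1-\rho))\le16\rho$. Lemma 2.5 and Markov's inequality finish the proof. □

Theorem 3.3 covers the two usual numerical tests. Recall that exact solutions satisfy $\phi(x^k)\le\phi(x^{k+1})$ and $F_0(x^k)\ge F_0(x^{k+1})$.

*Small change in the objective.* Take $\epsilon_k=\eta/\delta_{k+1}$. If $F_0(x^k)-F_0(x^{k+1})\le\eta$, then $x^k$ is an $\epsilon_k$-solution of both problems. On the event of the theorem, its objective value is within $6\eta$ of $p^*$.

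*Small change in the solution.* Take $\epsilon_k=\epsilon$. If $\|x^{k+1}-x^k\|\le\epsilon/L$, then $x^{k+1}$ is an $\epsilon$-solution of both problems. On the event of the theorem, (3.7) makes $x^*$ a $5\epsilon$-solution of $(\mathrm P_{\delta_{k+1}})$. If $\phi$ is $\alpha$-strongly convex on $\operatorname{dom}f$, it follows that $\|x^{k+1}-x^*\|^2\le10\epsilon/\alpha$.

Neither conclusion requires the regularization to be exact.

## 4. Sharpness.

In this section $f$ is the indicator of a polytope in $\mathbb R^2$, the regularizer is $\phi(x)=\|x\|_1$, and $c=\bar c+\sigma g$. Thus $\kappa$ depends only on $\sigma$.

We compare the agreement rule with a larger class of methods. A *method of depth $\theta$* knows $c$ and $\phi$. It learns about the polytope only by requesting solutions of $(\mathrm P_\delta)$, with ties broken lexicographically, and it returns one of those solutions. It may choose its parameters adaptively and at random. On every polytope and every cost, it uses only parameters $\delta\ge\theta\min\{\delta_1,\bar\delta\}$. Some such restriction is needed, since otherwise a method could solve (P) itself. By Corollary 3.2, the agreement rule with a geometric schedule has depth $\rho^{r+1}$.

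THEOREM 4.1. *For every $\beta>0$ there is a $\sigma>0$ with the following properties.*

(a) *Fix $\rho$ and $r$, and let $\delta_k=\rho^{k-1}\delta_1$. For every sufficiently small $\delta_1$, there are a polygon in $[0,2]^2$ and a base cost $\bar c$ for which the agreement rule returns a nonoptimal point with probability at least $\min\{1,\Lambda\}-\beta$.*

(b) *Fix $\theta\in(0,1/2)$ and $\delta_1>0$. There are a polygon in $[0,2]^2$ and a base cost $\bar c$ for which every method of depth $\theta$ returns a nonoptimal point with probability at least $\theta/(1-\theta)-\beta$.*

*Proof.* For $h\in(0,1)$ and $M\ge1$, let $Q$ be the polygon with vertices

$$z_i:=\big(ih,\ (ih)^2/(2M)\big),\qquad i=0,1,\dots,\lceil1/h\rceil,$$

and let $\bar c:=(-1/2,M)$. Choose $\sigma$ so that $1/4<-c_1<1$ with probability at least $1-\beta/2$. With $y_i:=(i-\frac12)h$,

$$F_t(z_i)-F_t(z_{i-1})=h\,(1+y_i/M)(t-\tau_i),\qquad\tau_i:=\frac{-c_1-c_2y_i/M}{1+y_i/M}.$$

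If $c_1<0<c_2$, the numbers $\tau_i$ decrease with $i$. The solution then moves from $z_i$ to $z_{i-1}$ as $t$ increases through $\tau_i$, and it is unique between these breakpoints.

Let $t_1<t_2$ be the two smallest positive breakpoints. For fixed $g$ and $h$, we have $\tau_i\to-c_1-y_i$ as $M\to\infty$. Suppose that $h<1/8$. Almost surely on the event $1/4<-c_1<1$, both breakpoints exist for large $M$, the solution of (P) is unique, and

$$t_1\to hU_h,\qquad t_2\to h(U_h+1),\tag{4.1}$$

where $U_h$ is the fractional part of $-c_1/h-\frac12$. Because $c_1$ has a density, $U_h$ converges in distribution to the uniform law on $[0,1]$ as $h\to0$. In both parts we first take $h$ small and then $M$ large. Strict inequalities between the limits in (4.1) hold for large $M$, so Fatou's lemma applies.

(a) Take $h:=(1-\rho^{r+1})\delta_1$, so that $\delta_{r+1}=\Lambda h$. If $U_h<\Lambda$, then almost surely $\delta_{k+r+1}<hU_h<\delta_{k+r}$ for some $k\ge1$. In that case

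$$h(U_h+1)>\delta_{k+r+1}+(1-\rho^{r+1})\delta_k=\delta_k .$$

For large $M$ we therefore have $t_1<\delta_{k+r}<\delta_k<t_2$. The rule stops at index $k$ or earlier. Every parameter that it uses exceeds $t_1$, so it returns a nonoptimal point. Finally, $\Pr[U_h<\Lambda]\to\min\{1,\Lambda\}$ as $\delta_1\to0$.

(b) Take $h<\delta_1/2$, and suppose that $U_h<\theta/(1-\theta)$. For large $M$ we then have $t_1<\theta t_2$ and $t_2<\delta_1$. Let $z_i$ be the solution for $t\in(t_1,t_2)$, and let $Q'$ be the convex hull of $z_0,\dots,z_i$.

On $Q'$, with the same cost, the threshold is $t_2$. A method of depth $\theta$ that is run on $Q'$ thus uses only parameters $\delta\ge\theta t_2>t_1$. At all such parameters, $Q$ and $Q'$ have the same regularized solutions. With the same random choices, the method therefore makes the same run on $Q$. It never sees $z_{i+1}$, which is the unique solution of (P) on $Q$. Finally, $\Pr[U_h<\theta/(1-\theta)]\to\theta/(1-\theta)$ as $h\to0$. □

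Part (a) shows that $\Lambda$ cannot be lowered in Theorem 3.1 when $\Lambda<1$. With $\epsilon_k=0$, it also shows that the order $\rho$ in Theorem 3.3 is correct.

Part (b) is matched by the agreement rule. With $\rho=\theta^{1/(r+1)}$, the rule has depth $\theta$, and its error probability is at most

$$\frac{\theta}{\rho(1-\theta)}\,(1+3\kappa\delta_1).$$

This tends to $\theta/(1-\theta)$ as $r\to\infty$ and $\kappa\delta_1\to0$.

In these examples $\bar\delta=t_1$, which is at most $h$ with high probability. The mesh $h$ is arbitrarily small, while $n$, $L$, and $\sigma$ are fixed and the polygon stays in $[0,2]^2$. This justifies the claim in §1 that those quantities do not bound the threshold from below.

## 5. Discussion.

For an LP on a polytope, the results give a procedure that solves neither (P) nor the selection problem of [Fri05]. Start at $\delta_1=1/(3\kappa)$, halve the parameter repeatedly, and stop when nine successive solutions agree. By Corollary 3.2 with $r=8$, the answer is exact with probability at least $1-4/511>0.99$, whatever the constraints may be. Theorem 4.1(b) concerns only methods that vary $\delta$. A method that inspects the constraints or recenters the regularizer can verify optimality in other ways.

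For differentiable $\phi$, the Lipschitz assumption in Theorem 3.1 can be replaced by a check on the returned point. Suppose that $x$ solves $(\mathrm P_\delta)$ and that $\nabla\phi(x)$ has dual norm at most $L$. Then $\nabla\phi(x)$ is also a subgradient at $x$ of the $L$-Lipschitz function $\inf_y\{\phi(y)+L\|\cdot-y\|\}$. So $x$ also solves the problem regularized with that function. For any $L$ fixed in advance, the theorem therefore bounds the probability of a false agreement at such a point. This covers Tikhonov regularization on unbounded polyhedra, with the check $\|x\|_2\le L$.

Our results do not address selection among several optimal solutions, because a cost with a density almost surely has at most one. The full-dimensional perturbation cannot simply be dropped. Let the feasible set be the segment from $0$ to $(\eta,1)$, let $\phi=\|\cdot\|_1$, and let $c=(c_1,0)$ with $c_1$ random in $[-2,-1]$. Every $\delta>2\eta$ gives the nonoptimal solution $0$. For small $\eta>0$, the rule therefore fails with certainty. A guarantee under perturbations that preserve zero costs would need further information about the constraints.
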